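# Weight Decay Generates Heavy Tails with Universal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression bounds for heavy-tailed networks, and Lévy models of stochastic gradient descent (SGD), start from the premise that training produces power laws. Known derivations give a tail index that depends on the step size, batch size and data, and can take any positive value. In this work, it is shown that weight decay selects the index. We study a general smooth model near interpolation, trained on a finite dataset with a fixed step size and small weight decay. SGD follows the norm-decreasing flow while its local tail index exceeds 1, and cannot follow it below 1. Whenever the flow crosses this threshold, the gradient norms of a single run obey a power law of index exactly 1, and the losses one of index 1/2. At a transversal, stabilizing crossing, the rescaled weights converge to a drift plus a time-changed 1/2-stable Lévy process. Label noise replaces the index 1 by any prescribed $\alpha\in(1,2)$. Further, in wide two-layer networks trained with weight decay and dropout, a single weight matrix develops a power law of index 2, and all but a vanishing fraction of its rows can be pruned. None of these results uses heavy-tailed data, initialization or noise.

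## 1 Introduction

The *tail index* of a quantity is the exponent $\alpha$ for which values above $h$ occur with frequency about $h^{-\alpha}$. Several accounts of generalization are built on it. Shin [1] assumes power-law weights and discards the small ones, in order to apply the compression framework of [2]. The assumption is motivated by the hypothesis that the accumulated steps of SGD approach a stable law. Şimşekli et al. [3, 4] model SGD by a Lévy-driven equation. Barsbey et al. [5] derive compressibility from an assumed heavy-tailed limit, and Wan et al. [6] obtain it by injecting stable noise. Yet on a finite dataset, the gradient noise at any given weights is bounded.

The main explanation, due to [7, 8], applies Kesten's theorem [9] to the multiplicative noise of SGD. For least squares it gives a power law, and a stable limit for sums of iterates [7]. A related exponent governs the probability of a loss spike in [10]. These indices vary with the hyperparameters, and nothing forces them below 2.

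A separate literature studies motion along the set of interpolating weights, for vanishing step size [11] or for gradient flow with small weight decay [12]. The limits there are continuous. At a fixed step size, full-batch descent moves to an *edge of stability* [13, 14]. For SGD, both mean-square stability [15] and almost-sure stability [16] have been studied as the corresponding criterion.

In this work, we show that under small weight decay the edge lies at neither of these thresholds, and that its location fixes the tail index. Weight decay of strength $\varepsilon$ moves the weights on a time scale $1/\varepsilon$, and keeps the residuals at size about $\varepsilon$. Where the local index is $\kappa$, a residual of order one appears after about $\varepsilon^{-\kappa}$ steps. The two time scales meet at $\kappa=1$. Related mechanisms are the sweeping of an instability [17] and Gabaix's derivation of Zipf's law [18]. To our knowledge, neither a universal index nor a Lévy scaling limit of the weights had been derived for plain SGD on nonlinear models.

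We proceed in four steps:

1. Define the local tail index of an interpolating network.
2. Locate the edge of stability, and prove the power law for a single run.
3. Derive the stable scaling limit of the weights.
4. Prove a power law, and compressibility, within a single weight matrix.

## 2 Background and Problem Setup

Let $r(w)\in\mathbb R^m$, $m\ge2$, be the training residuals of a model with weights $w\in\mathbb R^D$. We assume that $r$ is smooth, with Jacobian $J$. The training loss is $L=|r|^2/(2m)$. Batches $B_t$ are independent uniform subsets of a fixed size $1\le b<m$, and $P_B=b^{-1}\operatorname{diag}(1_B)$. The algorithm is

$$w_{t+1}=(1-\varepsilon)w_t-\eta g_t,\qquad g_t=J(w_t)^TP_{B_t}\big(r(w_t)-\sigma\xi_t\big),\tag{1}$$

where the $\xi_t$ are independent uniform sign vectors. The step size $\eta$ is fixed and $\varepsilon\to0$. We treat two cases together:

- *Plain SGD:* $\sigma=0$, and we put $\alpha=1$.
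- *Label noise:* $\sigma=\varepsilon^{1/\alpha}$ for a fixed $\alpha\in(1,2)$.

In both cases, $\omega=\varepsilon^{1/\alpha}$ is the typical size of the residual.

Put $K=JJ^T$ and $A_B(p)=I-\eta K(p)P_B$. Let $\Gamma$ be the manifold of points $p$ with $r(p)=0$ that satisfy the following open conditions:

- $K(p)$ is invertible, and the graph of its non-zero entries is connected.
- $A_B(p)^2\ne I$ for some $B$.
- If $\sigma=0$, then $J(p)p\neq0$. For a homogeneous network of positive degree, this says that some label is non-zero.

Let $F(p)$ be the projection of $-p$ onto the tangent space of $\Gamma$. The *weight decay flow* is $\dot p(\tau)=F(p(\tau))$. We start SGD at $w_0=p(0)\in\Gamma$.

With $\Pi_n=A_{B_{n-1}}(p)\cdots A_{B_0}(p)$, define

$$k_p(s)=\lim_n\big(\mathbb E\|\Pi_n\|^s\big)^{1/n},\qquad \kappa(p)=\sup\{s>0:k_p(s)\le1\},$$

where $\sup\emptyset=0$. We call $\kappa(p)$ the *local tail index*. Informally, Kesten's theorem says that it is the tail index of SGD linearized at $p$. Mean-square stability is $\kappa>2$, and almost-sure stability corresponds to $\kappa>0$.

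**Proposition 1.** *The map $\kappa:\Gamma\to[0,\infty]$ is continuous. Moreover, $k_p(s)<1$ for $0<s<\kappa(p)$, and $k_p(s)>1$ for $s>\kappa(p)$.*

The proof is in Appendix A.

Near $\Gamma$ we use coordinates $(p,r)$, where $p$ is the nearest point of $\Gamma$. The coordinates of $w_t$ are $(p_t,r_t)$. For compact $\mathcal K\subset\Gamma$, define the tube $\mathcal T(\mathcal K,h)=\{p\in\mathcal K,\ |r|\le h\}$.

Fix such a $\mathcal K$ containing $p(0)$, a sufficiently small constant $h_0>0$, and any $T>0$ and $M\ge1$. Put $\mathcal T=\mathcal T(\mathcal K,h_0)$. We follow the run until $t_{\rm end}$, the smaller of $T/\varepsilon$ and the time of the $M$-th iterate outside $\mathcal T$. Nothing is assumed about the landscape away from $\mathcal T$.

## 3 Heavy Tails at the Edge of Stability

### 3.1 Locating the Edge

**Theorem 1.**

*(a) If the flow stays in $\{\kappa>\alpha\}$ on $[0,\tau_1]$, then $\max_{t\le\tau_1/\varepsilon}|w_t-p(\varepsilon t)|\to0$ in probability.*

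*(b) For $0<\zeta<\alpha$, the expected number of $t<t_{\rm end}$ with $w_t\in\mathcal T$ and $\kappa(p_t)\le\alpha-\zeta$ is $O(\varepsilon^{-1+\zeta/(2\alpha)})$.*

Thus plain SGD passes the mean-square threshold without a visible event, while the region $\kappa<1$ takes up no time on the scale $1/\varepsilon$. Its edge of stability is the *first-moment* condition $k_p(1)=1$.

### 3.2 The Power Law

Let $X_t$ be any one of the residual norm $|r_t|$, the gradient norm $|g_t|$, or the gradient noise $|g_t-\nabla L(w_t)|$. Put $N(h)=\#\{t<t_{\rm end}:X_t>h\}$.

**Theorem 2.** *Suppose that $\kappa(p(0))>\alpha$, and that the flow stays in the interior of $\mathcal K$ up to a time $\tau_1<T$ with $\kappa(p(\tau_1))<\alpha$. For all $\zeta,\delta\in(0,1)$ there is $c>0$ such that, for small $\varepsilon$, with probability at least $1-\delta$,*

$$h^{-\alpha+\zeta}\le N(h)\le h^{-\alpha-\zeta}\qquad\text{for all }h\in[\omega,c].$$

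Theorems 1 and 2 are proved in Appendices B and C.

**Remark 1.** The law holds within one run, from the typical gradient size up to a constant. For plain SGD, the $j$-th largest gradient has norm about $1/j$ and the $j$-th largest loss is about $1/j^2$. These exponents do not depend on the architecture, the data, the step size or the batch size.

**Remark 2.** The hypothesis says that weight decay sharpens the network enough to cross the edge. Section 6 shows how normalization layers force this.

## 4 Stable Laws for the Weights

We now describe what SGD does on reaching the edge at a point $p_*=p(\tau_*)\in\Gamma$. Assume:

1. *Transversality.* We have $\kappa(p(\tau))>\alpha$ for $\tau<\tau_*$, where $\tau_*>0$. Near $p_*$, the function $\kappa-\alpha$ has the sign of a function that vanishes at $p_*$ and has a differential $\nu$ there, with $\nu(F(p_*))=-1$.
2. *Non-degeneracy.* The $A_B(p_*)$ are invertible and preserve no finite union of non-zero proper subspaces. Some product of them has a simple eigenvalue of strictly largest modulus.

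Appendix D constructs a strictly $\alpha/2$-stable Lévy process $Y$ in the tangent space at $p_*$, from the second-order expansion of (1). Its jumps are the net displacements left by loss spikes. We call the crossing *stabilizing* if $\nu(Y)$ has upward jumps, that is, if some spikes move the weights toward the stable side.

**Theorem 3.** *At a stabilizing crossing satisfying conditions 1 and 2, let $\Lambda(\tau)=\inf\{s:\nu(Y_s)>\tau\}$. For every $\tau>0$,*

$$\frac{w_{\lfloor(\tau_*+u\tau)/\varepsilon\rfloor}-p_*}{u}\ \Longrightarrow\ \tau F(p_*)+Y_{\Lambda(\tau)}$$

*as $\varepsilon\to0$ and then $u\to0$. The convergence holds jointly for finitely many $\tau$.*

Precisely, the error in the expectation of any bounded continuous function vanishes under $\lim_u\limsup_\varepsilon$. In the limit, the weights drift to the edge, jump until they are back on the stable side, and drift again. This gives a rigorous form of the stable-law hypothesis of [1], with a correction: the stable process runs on a random clock.

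## 5 Power-Law Weights and Compression

Theorem 2 counts large values over time. Compression needs large and small values within one matrix, and we obtain these from dropout.

Consider a two-layer network with training outputs $n^{-1}\sum_{j=1}^n\Phi(w^j)$, where the $w^j\in\mathbb R^d$ are the rows of a matrix $\mathbf W$. Assume that $\Phi$ has a Lipschitz derivative and that $\Phi(cw)=c^2\Phi(w)$ for $c>0$. Bilinear units and differences of squared ReLUs are examples. Let $\ell\ge0$ be a loss with Lipschitz gradient.

The rows are initialized i.i.d. Gaussian. Each full-batch step draws independent masks $\beta^j\sim\mathrm{Bernoulli}(\gamma)$, where $0<\gamma<1$, and sets

$$w^j\leftarrow(1-\eta\lambda)w^j-\frac{\eta\beta^j}{\gamma}\,D\Phi(w^j)^T\,\nabla\ell\Big(\frac1n\sum_i\frac{\beta^i}{\gamma}\Phi(w^i)\Big).\tag{2}$$

In the limit $n\to\infty$, let $f_t$ be the output vector after $t$ steps, and let $S_t(y)$ be the fraction of rows with norm above $y$.

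**Theorem 4.** *Fix $\lambda>0$. For every sufficiently small $\eta>0$, the following hold.*

*(a) There are $\rho>1$ and $c,C>0$ such that $c|f_t|\le\int_0^\infty S_t(y)\,y\,dy\le C$ for all $t$, and*

$$\lim_{t\to\infty}\int_0^\infty\big|S_t(y)-\rho^2S_t(\rho y)\big|\,y\,dy=0 .$$

*The same holds with absolute values of entries in place of row norms.*

*(b) Fix $\delta>0$, and let $\widehat{\mathbf W}_t$ retain only the $\lceil\delta n\rceil$ longest rows. Almost surely,*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\ n^{-1}\|\mathbf W_t-\widehat{\mathbf W}_t\|_F^2=0 .$$

The proof is in Appendix E.

**Remark 3.** The identity $S(\rho y)=\rho^{-2}S(y)$ is the scaling relation of a power law of index 2. When the output stays away from zero, (a) gives this relation, with vanishing relative error, on the scales that carry the Frobenius norm. Their range widens without bound, although the extreme tail is light at each finite $t$.

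**Remark 4.** Since $|\Phi(w)|\le C|w|^2$, the pruning in (b) changes the training outputs by $o(1)$. This is the kind of approximation that the compression framework [2] requires, obtained without the distributional assumptions of [1, 5] or the injected stable noise of [6].

## 6 Discussion and Analysis

### 6.1 Normalization Layers

**Proposition 2.**

*(a) Suppose that $w=(w',w'')$ and that $r$ is invariant under positive rescaling of $w'$. Let $J'$ be the Jacobian in $w'$. If the flow stays in $\Gamma$ for all time, with $|w'|\|J'\|$ bounded below, then $\kappa(p(\tau))\to0$.*

*(b) Under the same invariance and conditions 1 and 2, suppose that $J'(p_*)\ne0$. Then the component of $Y$ along $(w'_*,0)$ is a non-zero subordinator.*

*(c) If $b=1$, $\kappa(p_*)=\alpha$, and $\eta K_{ii}(p_*)\notin\{1,2\}$ for all $i$, then condition 2 holds.*

The proof is in Appendix D.4. For networks as in (a), no tuning is needed: Theorem 2 applies, with $\mathcal K$ and $T$ large enough, whenever the starting point has $\kappa>\alpha$.

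### 6.2 An Example

Take weight-normalized regression on orthonormal inputs, $r=w''w'/|w'|-y$, with $b=1$. Suppose that the labels are non-zero and not all of equal modulus. The interpolators with $w''>0$ form a ray, on which

$$K=\chi I-(\chi-1)\,yy^T/|y|^2,\qquad \chi=|y|^2/|w'|^2 .$$

Every point with $\chi>1$ lies in $\Gamma$, and $\chi=\chi_0e^{2\tau}$ along the flow. If $1<\chi_0<2/\eta$, then $\kappa$ starts at $\infty$ and tends to 0, so Theorem 2 applies.

By Proposition 2(b), any crossing satisfying conditions 1 and 2 is stabilizing. For plain SGD, $\nu(Y)$ is then a 1/2-stable subordinator. The closure of the set of jump times in Theorem 3 therefore has the law of the zero set of Brownian motion.

## 7 Conclusion and Future Work

We have shown that weight decay turns bounded noise into power laws with fixed exponents. They are 1 for the gradients of SGD, 1/2 for its losses and net weight jumps, and 2 across the weights of a wide network trained with dropout.

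Theorems 1–3 keep the dataset fixed and do not control recovery from spikes that leave the tube. Theorem 4 uses infinite width, full batches and one mask per step. Extending it to deep ReLU networks with minibatches, and deriving power laws for singular values, are natural next steps.

## Appendix A: The Local Tail Index

In Appendices A–D, constants may depend on the model, $\eta$, $b$, $T$, $M$, and the compact sets and exponents in use. They do not depend on $\varepsilon$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history up to $w_t$.

*Proof of Proposition 1.* A subspace invariant under all $A_B$ is invariant under each $Ke_ie_i^T$, since the vectors $1_B$ span $\mathbb R^m$. If it contains a vector $x$ with $x_i\neq0$, it contains $Ke_i$. By connectedness it then contains every column of $K$, so it is $\mathbb R^m$.

Hence, for $x\ne0$, the vectors $Ax$ span $\mathbb R^m$ as $A$ ranges over products of fewer than $m$ factors. By compactness, for every matrix $G$,

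$$\max_A|GAx|\ge c\|G\||x|,\tag{3}$$

locally uniformly in $p$.

We use the quasi-multiplicativity argument of [19]. Put $a_n=\mathbb E\|\Pi_n\|^s$. By (3), $\sum_{j<m}\mathbb E|\Pi_{n+j}x|^s\ge ca_n|x|^s$. Each term is at most $C\,\mathbb E|\Pi_nx|^s$, so $\mathbb E|\Pi_nx|^s\ge ca_n|x|^s$. It follows that $c^2a_na_l\le a_{n+l}\le a_na_l$, and therefore

$$c\,k_p(s)^n|x|^s\le\mathbb E|\Pi_nx|^s\le a_n|x|^s\le C\,k_p(s)^n|x|^s.\tag{4}$$

The constants are locally uniform in $p$ and $s>0$, so $k$ is jointly continuous. By Jensen's inequality, $k_p(s)^{1/s}$ is non-decreasing in $s$.

It remains to exclude $k_p(s)=k_p(s')=1$ with $0<s<s'$. Each $A_B$ is self-adjoint for the inner product defined by $K^{-1}$. There are two cases.

Suppose that all the $A_B$ are contractions for this inner product. The vectors whose length is preserved by every product form an invariant subspace. It is proper, since some $A_B^2\neq I$, so it is zero. By compactness, some number of steps contracts the $s$-th moment of the length uniformly. Hence $k_p(s)<1$.

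Otherwise some $A_B$ has unbounded powers. Put $H(x)=\limsup_n\mathbb E|\Pi_nx|^s$, which is comparable to $|x|^s$ by (4). Then $H(\Pi_nx)$ is a submartingale bounded in $L^{s'/s}$. It converges to a limit that is non-zero with positive probability. But by (3), for each $R$, any vector is stretched by a factor $R$ within a bounded number of steps with probability bounded below. This happens infinitely often, which rules out a non-zero limit.

The strict inequalities follow. They give $\{\kappa>s\}=\{k_p(s)<1\}$ and $\{\kappa<s\}=\{k_p(s)>1\}$. Both sets are open, so $\kappa$ is continuous. ∎

## Appendix B: Bounding the Residual

On $\Gamma$, the differential of the nearest-point map annihilates the range of $J^T$. Taylor expansion of (1) in a tube therefore gives

$$r_{t+1}=A_{B_t}(p_t)r_t+\omega z_t+O(|r_t|^2)+o(\omega),\tag{5}$$

$$p_{t+1}=p_t+\varepsilon F(p_t)+Q_{B_t}(p_t;r_t)+O(|r_t|^3+\omega|r_t|+\omega^2).\tag{6}$$

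Here $Q_B(p;\cdot)$ is a tangent-valued quadratic map. For plain SGD $z_t=-J(p_t)p_t$, and with label noise $z_t=\eta K(p_t)P_{B_t}\xi_t$. Since $\omega^2=o(\varepsilon)$, Gronwall's inequality gives

$$|p_t-p(\varepsilon t)|\le C\sum_{i<t}|r_i|^2+o(1),\tag{7}$$

for bounded $\varepsilon t$, up to the exit from a tube around the flow.

**Lemma 1.** *Let $s>0$, and let $\mathcal K\subset\Gamma$ be compact. There is a continuous $V(p,x)$, with $|x|^s\le V\le C|x|^s$ on compact sets of $p$, such that for small $h$ and $\varepsilon$, the process $V_t=V(p_t,r_t)$ satisfies on $\mathcal T(\mathcal K,h)$*

$$\mathbb E_tV_{t+1}-V_t\le-c|r_t|^s+C\omega^s\quad\text{if }\kappa>s\text{ on }\mathcal K,\tag{8}$$

$$\mathbb E_tV_{t+1}-V_t\ge c|r_t|^s-C\omega^s\quad\text{if }\kappa<s\text{ on }\mathcal K.\tag{9}$$

*Proof.* Put $V(p,x)=\sum_{j<n}\mathbb E|\Pi_jx|^s$. Then
$$\mathbb EV(p,A_Bx)-V(p,x)=\mathbb E|\Pi_nx|^s-|x|^s.$$
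By (4), for large $n$ this is at most $-|x|^s/2$ in the first case and at least $|x|^s$ in the second. For any $\delta>0$, homogeneity and uniform continuity give
$$|V(p',A_Bx+z)-V(p,A_Bx)|\le\delta|x|^s+C_\delta|z|^s$$
when $p'$ is close to $p$. Apply this with $|z|\le C(|r_t|^2+\omega)$, choosing $\delta$ and then $h$ small. ∎

The next lemma needs no assumption on $\kappa$.

**Lemma 2.** *Let $\alpha<q\le2$. There is $h_q>0$ such that, for $h\le h_q$ and any start in $\mathcal T(\mathcal K,h)$ with exit time $\theta$,*

$$\mathbb E\sum_{t<\theta\wedge T/\varepsilon}|r_t|^q\le C(|r_0|^\alpha+h^q)+o(1),\tag{10}$$

*where $C$ does not depend on $h$. If $h_0\le h_2$, then also*

$$\mathbb E\sum_{t<t_{\rm end}}|r_t|^q\,1\{w_t\in\mathcal T\}\le C.\tag{11}$$

*Proof.* Put $s=(\alpha+q)/2$. Choose a Lipschitz function $0\le\varphi\le1$ near $\mathcal K$, with $\kappa>s$ on the support of $\varphi$ and $\kappa<q$ on the support of $1-\varphi$. On these two sets, take $V^-$ from (8) with exponent $s$, and $V^+$ from (9) with exponent $q$. Set $U=\varphi V^--(1-\varphi)V^+$.

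One step changes $\varphi$ by $O(\varepsilon+|r_t|^2)$, so
$$\mathbb E_tU_{t+1}-U_t\le-c|r_t|^q+C\omega^s+C(\varepsilon+|r_t|^2)|r_t|^s.$$
For small $h$, the term $|r_t|^{2+s}$ is absorbed by the first term. Young's inequality gives $\varepsilon|r_t|^s\le\delta|r_t|^q+C_\delta\varepsilon^{q/(q-s)}$, and $\omega^s=o(\varepsilon)$. The drift is thus at most $-c|r_t|^q/2+o(\varepsilon)$. Since $U_0\le C|r_0|^s$, and $U_t\ge-C(h+\omega)^q$ for $t\le\theta$, summation gives (10).

There are at most $M$ sojourns in $\mathcal T$ before $t_{\rm end}$. The strong Markov property gives (11) for $q=2$. This bounds the expected number of iterates outside $\mathcal T(\mathcal K,h_q\wedge h_0)$, and hence the expected number of sojourns inside it. Applying (10) to each sojourn gives (11) for every $q$. ∎

**Lemma 3.** *If $\kappa<s$ on $\mathcal K$ and $h$ is small, the expected exit time from $\mathcal T(\mathcal K,h)$ is at most $C\omega^{-s}$, from any start.*

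*Proof.* Take $V$ from (9), and take $R$ large. Until exit, $(V_t-R^s\omega^s)_+$ is a bounded submartingale. Its drift is at least $c\omega^s$ when $|r_t|\ge R\omega$. The expected number of such steps is therefore at most $C\omega^{-s}$.

It suffices to show that, from $|r_t|<R\omega$, the level $R\omega$ is reached within a bounded number of steps with probability bounded below. Over such a period, $x_t=r_t/\omega$ follows $x\mapsto A_Bx+z$ up to $o(1)$, by (5).

We find two outcomes of a step whose difference is bounded away from zero. With label noise, flip $\xi_t$. For plain SGD, $z\ne0$, so after at most one preliminary step $|x|\ge c$. Then $|(A_B-A_{B'})x|\ge c'$ for two batches that differ in one suitable index.

By (4), some further sequence of batches, of bounded length, stretches the difference to at least $4R$. One of the two resulting trajectories has $|x|\ge2R$, and each has probability bounded below. ∎

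## Appendix C: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (a) Choose $s\in(\alpha,2)$ with $\kappa>s$ on a compact neighborhood of the path. Let $\theta$ be the exit time from a small tube over this neighborhood, capped at $\lfloor\tau_1/\varepsilon\rfloor$. Summing (8) gives
$$\mathbb E\sum_{t\le\theta}|r_t|^s\le C\omega^s/\varepsilon\to0.$$
Together with (7), this excludes an exit with probability tending to one, and proves the claim.

(b) Put $\mathcal K_1=\mathcal K\cap\{\kappa\le\alpha-\zeta\}$ and $\mathcal K_2=\mathcal K\cap\{\kappa\le\alpha-2\zeta/3\}$. Apply Lemma 3 to $\mathcal K_2$, with $s=\alpha-\zeta/2$ and a small $h\le h_0$. Begin a sojourn on entering $\mathcal T(\mathcal K_1,h)$, and end it on leaving $\mathcal T(\mathcal K_2,h)$.

A completed sojourn ends outside $\mathcal T$, or ends with $|r|>h$, or moves $p$ by a fixed positive distance. By (6) and (11), the expected number of sojourns is bounded. Each has conditional expected length at most $C\omega^{-s}$. The remaining steps to be counted have $|r|>h$, and their expected number is bounded by (11). ∎

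**Lemma 4.** *Suppose that $\kappa>s>0$ along the flow on $[0,\tau_2]$, and that $\kappa(p(\tau_2))<\alpha$. Fix $\delta>0$ and then a small $\bar h>0$. Let $\theta$ be the first time with $|r_t|>\bar h$. For small $\varepsilon$, the event*
$$\mathcal E=\{\varepsilon\theta\le\tau_2,\ |p_t-p(\varepsilon t)|\le\delta\text{ for all }t\le\theta\}$$
*has probability at least $1-\delta$. If $\delta$ is small, then for $n\ge1$ and $\omega\le h\le c$,*

$$\mathbb P\big(\mathcal E,\ \#\{t<\theta:X_t>h\}\le n\big)\le Cnh^s,\tag{12}$$

*where $c$ and $C$ may depend on $\bar h$.*

*Proof.* Work in a compact neighborhood of the path on which $\kappa>s$. Apply (10) with $q=2$, Markov's inequality and (7). With probability at least $1-\delta/2$, the distance to the flow is at most $C\bar h^2/\delta+o(1)$ up to time $\theta\wedge\tau_2/\varepsilon$. Take $\bar h$ small.

If, on this event, $\theta>\tau_2/\varepsilon$, then the last $c/\varepsilon$ steps before $\tau_2/\varepsilon$ lie in a fixed tube on which $\kappa<s'<\alpha$. By Lemma 3, this has probability at most $C\varepsilon\omega^{-s'}\to0$. This proves the first claim.

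Each choice of $X_t$ has the following property for some $R$: if $h\ge\omega$ and $|r_t|>Rh$, then $\mathbb P_t(X_t>h)\ge b/m$. Indeed, it suffices that the batch contain the largest coordinate of $r_t$, because $J^T$ is injective and $1/b>1/m$.

Take $V$ from (8). Choose $C_1$ so that $|r_t|\le Rh$ implies $V_{t+1}\le C_1h^s$, and put $U_t=(V_t-C_1h^s)_+$. The drift of $U$ is non-positive when $|r_t|\le Rh$, and at most $Ch^s$ otherwise. Hence
$$\mathbb E_tU_{t+1}-U_t\le Ch^s\,\mathbb P_t(X_t>h).$$
Stop on leaving the tube, at time $\tau_2/\varepsilon$, or just after the count exceeds $n$. The stopped value has mean at most $C(n+1)h^s$. On the event in (12), it is at least $\bar h^s/2$. ∎

*Proof of Theorem 2.* In $\mathcal T$ we have $X_t\le C(|r_t|+\omega)$. With $q=\min(2,\alpha+\zeta/2)$, (11) and Markov's inequality give, with probability at least $1-\delta/3$,
$$N(h)\le M+C\delta^{-1}h^{-q}\qquad\text{for all }h.$$
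This proves the upper bound.

For the lower bound, put $s=\alpha-\zeta/2$. By continuity of $\kappa$, some $\tau_2\le\tau_1$ satisfies the hypotheses of Lemma 4. Take its parameters small enough that $\mathbb P(\mathcal E)\ge1-\delta/3$ and $\theta\le t_{\rm end}$ on $\mathcal E$.

Apply (12) with $n=(h/2)^{-\alpha+\zeta}$ at every dyadic $h\in[\omega,2c]$. The failure probabilities sum to at most $Cc^{\zeta/2}$, which is below $\delta/3$ for small $c$. Monotonicity of $N$ covers the intermediate values of $h$. ∎

## Appendix D: Proof of Theorem 3

In this appendix, $A_B$, $\Pi_n$ and $Q_B$ are evaluated at $p_*$.

### D.1 A Single Spike

We use the following form of Kesten's renewal theorem.

**Theorem (Guivarc'h and Le Page [20]).** *Consider i.i.d. matrices from a finite subset of $GL_m(\mathbb R)$, $m\ge2$, that satisfy condition 2. Suppose that their top Lyapunov exponent is negative and that $k(\alpha)=1$. There is an even, continuous, $\alpha$-homogeneous function $e$, positive away from 0, with $\mathbb Ee(A_Bx)=e(x)$. There is also a Radon measure $\mu$ on $\mathbb R^m\setminus\{0\}$ such that*
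$$\lim_{y\downarrow0}y^{-\alpha}\sum_{n\ge0}\mathbb E\phi(y\Pi_nx)=e(x)\int\phi\,d\mu$$
*for every $x\ne0$ and every even $\phi\in C_c(\mathbb R^m\setminus\{0\})$.*

Proposition 1 supplies the hypotheses on the exponents. We also need the bound

$$\sum_n\mathbb P(|\Pi_nx|>y)\le C(|x|/y)^\alpha\qquad(y>0).\tag{13}$$

For $y\le|x|$, it follows from (4) with any $s<\alpha$. For $y>|x|$, the martingale $e(\Pi_nx)$ shows that level $y$ is exceeded with probability at most $C(|x|/y)^\alpha$. At the first such time the norm is at most $Cy$, and the previous case applies.

Define the displacement of a spike, and its characteristic function, by
$$Z(x)=\sum_{n\ge0}Q_{B_n}(\Pi_nx),\qquad\psi_v(x)=\mathbb Ee^{i\langle v,Z(x)\rangle}.$$
As in [21], put $\phi_v(x)=\mathbb E\psi_v(A_Bx)-\psi_v(x)$. This function is even and continuous, and $|\phi_v(x)|\le\min(2,C|v||x|^2)$. Telescoping gives $1-\psi_v(x)=\sum_n\mathbb E\phi_v(\Pi_nx)$. Since $\alpha<2$, (13) extends the renewal theorem to $\phi_v$. Thus

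$$y^{-\alpha}\big(1-\psi_v(yx)\big)\to e(x)\Psi(v),\qquad\Psi(v)=\int\phi_v\,d\mu.\tag{14}$$

The convergence is uniform for bounded $x$. Indeed, (13) gives $\mathbb E\min(1,\delta\sum_n\|\Pi_n\|^2)\le C\delta^{\alpha/2}$. As $Z$ is quadratic, $|\psi_v(yx)-\psi_v(yx')|\le Cy^\alpha|x-x'|^{\alpha/2}$.

We have $\Psi(cv)=c^{\alpha/2}\Psi(v)$ for $c>0$, and $|\Psi(v)|\le C|v|^{\alpha/2}$. By (14) and Lévy's continuity theorem, $\mathbb Ee^{i\langle v,Y_s\rangle}=e^{-s\Psi(v)}$ defines a strictly $\alpha/2$-stable process $Y$. The sum of $n$ independent copies of $Z(x)$, divided by $n^{2/\alpha}$, converges in law to $Y_{e(x)}$.

### D.2 Summing the Spikes

Introduce an integer $n$, and put $a=\sqrt u\,n^{-1/\alpha}$. Limits are taken in the order $\varepsilon\to0$, $u\to0$, $n\to\infty$. "With high probability" refers to this order.

Let $t_1$ be the first time with $|r_t|>a$, and $t_{j+1}$ the first such time at or after $t_j+n$. The $j$-th *spike* is the interval $[t_j,t_j+n)$. Put $x_j=r_{t_j}/a$. We consider the first $J_0=\lceil C_0n\rceil$ spikes, for an arbitrary constant $C_0$.

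*Location.* Apply Lemma 4 with $\tau_2$ slightly larger than $\tau_*$. As $a\to0$, (12) gives more than $(J_0+1)n$ steps with $|r_t|>a$ before $\theta$. So the first $J_0$ spikes end by $\theta$. By Theorem 1(a), none begins before $(\tau_*-u)/\varepsilon$. Letting $\tau_2\downarrow\tau_*$ and $\delta\downarrow0$ in Lemma 4 shows that $p_{t_j}\to p_*$ in probability for $j\le J_0$.

*During spikes.* Let $\Pi^{(j)}_i$ be the products formed at $p_*$ from the batches of the $j$-th spike. By (5), for fixed $n$, we have $r_{t_j+i}/a-\Pi_i^{(j)}x_j\to0$ for $i\le n$. By (4), $\|\Pi_n^{(j)}\|\le e^{-cn}$ for all $j\le J_0$ with high probability. Inductively, $1<|x_j|\le C$, and every spike ends with $|r|\le Cae^{-cn}$.

Write $\Delta_t=p_t-p_0-\varepsilon\sum_{i<t}F(p_i)$. By (6), the increment of $\Delta/u$ over the $j$-th spike is, up to a vanishing error,
$$D_j=n^{-2/\alpha}\sum_{i<n}Q_{B_{t_j+i}}\big(\Pi_i^{(j)}x_j\big).$$
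If the spike does not exist or $|x_j|>C$, define $D_j$ using a fixed unit vector in place of $x_j$, and fresh batches if necessary.

By (4), truncating $Z$ after $n$ terms changes its characteristic function by $O(e^{-cn})$. Hence (14) gives, uniformly,
$$\mathbb E_{t_j}e^{i\langle v,D_j\rangle}=\exp\big(-\Psi(v)e(x_j)/n+o(1/n)\big).$$

Let $Y^n_s$ be the sum of the $D_j$ over those $j$ with $e(x_1)+\dots+e(x_j)\le ns$. This condition is determined at time $t_j$. Consider the product of the factors $e^{i\langle v,D_j\rangle}$, each divided by its conditional mean. It is a bounded martingale whose denominator converges to $e^{-s\Psi(v)}$.

Restarting this martingale at any stopping time shows that an increment of $Y^n$ over a period $s$ has conditional characteristic function $e^{-s\Psi(v)}+o(1)$. This gives convergence of the finite-dimensional distributions and verifies Aldous's tightness criterion. Therefore $Y^n\Rightarrow Y$ in the Skorokhod $J_1$ topology.

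*Between spikes.* Fix $q\in(\alpha,2)$ and a large $R$. By (13), the probability that one of the first $J_0$ spikes reaches $R\sqrt u$ is at most $CR^{-\alpha}+o(1)$. Apply (10) with $h=R\sqrt u$. Until that level is reached, the expected sum of $|r_t|^2$ outside spikes is, as $\varepsilon\to0$, at most
$$Ca^{2-q}(R\sqrt u)^q=CR^qu\,n^{-(2-q)/\alpha}=o(u).$$
Thus the total variation of $\Delta/u$ outside spikes, up to the end of spike $J_0$, tends to zero in probability.

### D.3 Returning to Real Time

Put $\tau_t=(\varepsilon t-\tau_*)/u$. While $\tau_t$ and $\Delta_t/u$ remain bounded, Theorem 1(a) and Gronwall's inequality give

$$(p_t-p_*)/u=\tau_tF(p_*)+\Delta_t/u+o(1).\tag{15}$$

By condition 1, $\kappa(p_t)-\alpha$ then has the sign of $\nu(\Delta_t)/u-\tau_t$, whenever the latter is bounded away from zero.

The stable process $\nu(Y)$ has upward jumps, so it is unbounded above and $\Lambda(\tau)<\infty$. Its index is below 1, so it is the absolutely convergent sum of its jumps. Its running maximum is therefore a pure jump function, whose closed range has measure zero. By self-similarity, a fixed $\tau>0$ almost surely lies outside this range. Hence $\nu(Y)$ jumps strictly over $\tau$, and $Y\mapsto Y_{\Lambda(\tau)}$ is almost surely $J_1$-continuous.

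Let $j_*$ be the first spike at whose end $\nu(\Delta)/u>\tau$. By D.2, the value of $\Delta/u$ at that moment converges in law to $Y_{\Lambda(\tau)}$. For large $C_0$ and small $\delta$, the following hold with probability arbitrarily close to one:

- $j_*<J_0$.
- $\nu(\Delta_t)/u\le\tau-3\delta$ at all times before $t_{j_*}$ that are outside spikes.
- $\nu(\Delta_t)/u\ge\tau+3\delta$ between spikes $j_*$ and $j_*+1$.

*Spike $j_*$ begins before $\tau_t=\tau-\delta$.* Otherwise, by (15), all but $nJ_0$ steps with $\tau_t\in[\tau-2\delta,\tau-\delta]$ would lie over a compact subset of $\{\kappa<\alpha\}$ that does not depend on $\varepsilon$. There are about $u\delta/\varepsilon$ such steps. By Theorem 1(b), this has vanishing probability.

*Spike $j_*+1$ does not begin by $\tau_t=\tau$.* At the end of spike $j_*$, we have $|r|\le Cae^{-cn}$. Apply (8) with exponent $\alpha/2$ on a fixed neighborhood of $p_*$. It gives $\mathbb E_tV_{t+1}\le(1-c)V_t$ while $|r_t|\ge R\omega$, for a large constant $R$. With high probability, the residual therefore falls below $R\omega$ within $\log^2(1/\omega)$ steps, without first exceeding $a$.

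By (15), until $\tau_t=\tau$ or the next spike, $p_t$ stays in a compact subset of $\{\kappa>\alpha\}$ that does not depend on $\varepsilon$. The calculation in Theorem 1(a), with an exponent above $\alpha$, shows that the residual tends to zero in probability, uniformly over the remaining period, as $\varepsilon\to0$.

At $\tau_t=\tau$ we thus have $w_t-p_t=o(u)$, and $\Delta_t/u$ differs by $o(1)$ from its value at the end of spike $j_*$. Equation (15) proves the theorem. The same argument applies simultaneously to finitely many $\tau$. ∎

### D.4 Proof of Proposition 2

(a) The vector $(w',0)$ is tangent to $\Gamma$, so $|w'|=e^{-\tau}|w_0'|$ along the flow. Hence $\max_iK_{ii}\to\infty$. Some $A_B$ has spectral radius at least $\eta\max_iK_{ii}/b-1$. Repeating this batch gives, for large $\tau$,
$$k_p(s)\ge\binom mb^{-1}\big(\eta\max_iK_{ii}/b-1\big)^s.$$
Therefore $\kappa\to0$.

(b) Gradients in $w'$ are orthogonal to $w'$. So when $\varepsilon=\sigma=0$, a step increases $|w'|^2$ by $\eta^2|J'^TP_Br|^2$. For the same reason, the values of $|w'|^2$ at $w$ and at $p$ differ by $R(r)+O(|r|^3)$, where $R$ is quadratic. Comparing second-order terms and telescoping, with $v=(2w_*',0)$, we obtain
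$$\langle v,Z(x)\rangle=R(x)+\eta^2\sum_n|J'^TP_{B_n}\Pi_nx|^2 .$$

Optional stopping for $e(\Pi_nx)$ gives $\mathbb P(\max_n|\Pi_nx|>y)\ge cy^{-\alpha}$ for large $y$. Apply (3) with a non-zero $G=J'^TP_B$ to get $\mathbb P(\langle v,Z(x)\rangle>y)\ge cy^{-\alpha/2}$. This variable is also bounded below. The stable limit of its normalized sums is therefore non-negative and non-zero.

(c) Write $A_i=I+(\mu_i-1)E_i$, where $E_i=Ke_ie_i^T/K_{ii}$ is a projection and $\mu_i=1-\eta K_{ii}\notin\{0,\pm1\}$. Each $A_i$ is invertible.

If a finite union of subspaces is invariant, its members of largest dimension are permuted. Each is then preserved by a power $A_i^n=I+(\mu_i^n-1)E_i$, and so by every $E_i$. By Appendix A, it is zero or the whole space.

Finally, $\kappa<\infty$ forces some $|\mu_i|>1$. This is a simple dominant eigenvalue of $A_i$. ∎

## Appendix E: Proof of Theorem 4

*The wide limit.* Limits of this kind are studied in [22]. Define
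$$W_{t+1}=(1-\eta\lambda)W_t-\frac{\eta\beta_t}{\gamma}G_t(W_t),\qquad G_t(w)=D\Phi(w)^T\nabla\ell(f_t),\qquad f_t=\mathbb E\Phi(W_t).$$
Couple independent copies $W_t^j$ to (2) through the initial rows and the masks. We have $|\Phi(w)-\Phi(\tilde w)|\le C(|w|+|\tilde w|)|w-\tilde w|$. The strong law and induction on $t$ give $n^{-1}\sum_j|w_t^j-W_t^j|^2\to0$ almost surely. Thus $S_t(y)=\mathbb P(|W_t|>y)$ at continuity points.

*A descent inequality.* Put $c_0=1-\eta\lambda$, and define $c_1>1$ by $(1-\gamma)c_0^2+\gamma c_1^2=1$. Set
$$\gamma'=\gamma c_1^2,\qquad\eta'=\frac{\eta}{\gamma c_1},\qquad\lambda'=\frac{\gamma(c_1-c_0)}{\eta},\qquad U_t=G_t(W_t)+\lambda'W_t.$$
Then $\gamma'\to\gamma$ and $\lambda'\to\lambda$ as $\eta\to0$. The recursion becomes

$$W_{t+1}=c_{\beta_t}(W_t-\beta_t\eta'U_t).\tag{16}$$

For $H=\Phi$ and for $H=|\cdot|^2$, homogeneity gives
$$\mathbb EH(W_{t+1})=(1-\gamma')\,\mathbb EH(W_t)+\gamma'\,\mathbb EH(W_t-\eta'U_t).$$
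Let $\mathcal F_t=\ell(f_t)+\frac{\lambda'}2\mathbb E|W_t|^2$. While $\mathcal F_t\le\mathcal F_0$, the quantities $\mathbb E|W_t|^2$, $|\nabla\ell(f_t)|$ and $\mathbb E|U_t|^2$ are bounded, uniformly for small $\eta$. Taylor expansion gives
$$\mathcal F_{t+1}\le\mathcal F_t-(\gamma'\eta'-C\eta'^2)\,\mathbb E|U_t|^2.$$
For small $\eta$, induction yields $\sup_t\mathbb E|W_t|^2<\infty$ and $\sum_t\mathbb E|U_t|^2<\infty$. By (16), for each fixed $l$,

$$W_{t+l}-c_{\beta_t}\cdots c_{\beta_{t+l-1}}W_t\to0\quad\text{in }L^2\text{ as }t\to\infty.\tag{17}$$

*Proof of (a).* For a random vector $X$, put $T_X(x)=e^{2x}\,\mathbb P(|X|>e^x)$. Then
$$\|T_X\|_1=\tfrac12\mathbb E|X|^2,\qquad\|T_X-T_{X'}\|_1\le\tfrac12\mathbb E\big||X|^2-|X'|^2\big|,\qquad T_{cX}=c^2T_X(\cdot-\log c).$$
The first identity and $|f_t|\le C\,\mathbb E|W_t|^2$ give the stated bounds on the integral.

Let $\rho=c_1/c_0$, and let $N\sim\mathrm{Binomial}(l,\gamma')$. By (17),
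$$\big\|T_{W_{t+l}}-\mathbb E\,T_{W_t}(\cdot-l\log c_0-N\log\rho)\big\|_1\to0.$$
The laws of $N$ and $N+1$ are within $C/\sqrt l$ in total variation. Letting $t\to\infty$ and then $l\to\infty$ gives

$$\|T_{W_t}-T_{W_t}(\cdot+\log\rho)\|_1\to0.\tag{18}$$

The substitution $y=e^x$ proves (a). For the entries, apply the same argument to each coordinate and average over the coordinates.

*Proof of (b).* Fix $R$ and an integer $j$. Applying (18) $j$ times, and using $T_X(x)\le e^{2x}$, we get
$$\tfrac12\mathbb E\min(|W_t|,R)^2=\int_{-\infty}^{\log R}T_{W_t}\le\int_{-\infty}^{\log R-j\log\rho}e^{2x}\,dx+o(1)=\tfrac12R^2\rho^{-2j}+o(1).$$
Hence $\mathbb E\min(|W_t|,R)^2\to0$. Choose $R^2>\delta^{-1}\sup_t\mathbb E|W_t|^2$. For large $n$, every discarded row has norm at most $R$. Therefore
$$\limsup_n\ n^{-1}\|\mathbf W_t-\widehat{\mathbf W}_t\|_F^2\le\mathbb E\min(|W_t|,R)^2,$$
which tends to zero as $t\to\infty$. ∎
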